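# On the limits of the Cifarelli–Melilli identity for Dirichlet priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a Dirichlet process whose parameter has bounded support and a given total mass $a$. By an identity of Cifarelli and Melilli, the law of the variance $V$ of $p$ is determined by the law of $X-Y$, where $X$ and $Y$ are independent copies of the mean of $p$. For every $a>0$, we construct infinitely many parameters with a common law of $X-Y$ such that a polynomial in the moments of $p$ has the same law under two of them only if it is a polynomial in $V$. We also prove that a functional which is analytic under dilations, and whose law is always determined by that of $X-Y$, is a function of $V$.

*Key words and phrases.* Dirichlet process, random variance, homometric measures, phase retrieval, method of characteristics.

## 1. Introduction

Let $p$ be a Dirichlet process [Ferguson (1973)] whose parameter $\alpha$ has bounded support in $\mathbb R$ and total mass $a>0$. Put $W_k=\int x^k\,p(dx)$ and $V=W_2-W_1^2$, and let $X,Y$ be independent copies of $W_1$. Cifarelli and Melilli (2000) found the identity

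$$
\mathrm E_\alpha(V^n)=\frac{(a)_n}{4^n(1/2)_n}\,\mathrm E_\alpha(X-Y)^{2n},\qquad n\ge0, \tag{1}
$$

where $(a)_n$ is the rising factorial. Thus the law of a nonlinear functional can be computed from the modulus of the characteristic function of the mean, with no knowledge of its phase. We ask which other functionals admit such a reduction, by any formula at all. The fourth central moment is a natural candidate. It is invariant under translations and reflections, and its expectation is determined by the law of $X-Y$.

Further expressions for the law of $V$ were given by Regazzini, Guglielmi and Di Nunno (2002) and by Lijoi and Regazzini (2004). The closest work to ours is Epifani, Guglielmi and Melilli (2006), which turns (1) into a stochastic equation and discusses the correspondence between $\alpha$ and the law of $V$ for a given total mass. Dolera and Favaro (2026) obtain transforms and inversion formulas for Dirichlet and Pitman–Yor variances. Under a moment condition, they also recover the base measure from the joint law of $(W_1,V)$. To our knowledge, the range of functionals for which a reduction like (1) is possible has not been determined.

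We determine it in two classes, for every $a>0$. Theorem 3.1 gives a sequence of parameters with a common law of $X-Y$, any two of which assign different laws to *every* polynomial in the $W_k$ that is not a polynomial in $V$. A single pair of priors therefore excludes all polynomial extensions of (1) at once. Theorem 3.2 treats the larger class of analytic functionals, defined in Section 3, which may involve infinitely many moments. There too, only functions of $V$ have a law determined by that of $X-Y$.

Two classical ideas are used. The construction reflects the zeros of an entire function, as in phase retrieval [Akutowicz (1957), Walther (1963)], and must do so without leaving the class of Dirichlet means. The obstruction comes from the method of characteristics [Courant and Hilbert (1962)]. We show that all powers of an admissible polynomial solve the same linear differential equations. The characteristics of these equations move the zeros of its influence function at constant speeds. Unless the polynomial is a function of $V$, two zeros collide, and its gradient becomes infinite at a finite point.

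Section 2 fixes the notation. Section 3 deduces the theorems from three propositions and gives examples. The propositions are proved in Section 4.

## 2. Preliminaries

The number $a>0$ is fixed throughout, and a *parameter* is a measure with bounded support and total mass $a$. If $f$ is continuous and positive on the support of $\alpha$, the identity of Cifarelli and Regazzini (1990) reads

$$
\mathrm E_\alpha\Big[\Big(\int f\,dp\Big)^{-a}\Big]=\exp\Big\{-\int\log f\,d\alpha\Big\}. \tag{2}
$$

Identity (1) is formula (11) of Cifarelli and Melilli (2000), stated there for integer $a$ and support in $[0,\infty)$. It holds for all parameters, because both sides are translation invariant and, for fixed $\alpha/a$, rational in $a$.

Let $F_\alpha(t)=\mathrm E_\alpha e^{tW_1}$, and let $\kappa_j(\alpha)$ be the cumulants of $W_1$. Borrowing a term from crystallography, we call $\alpha$ and $\alpha'$ *homometric* if
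$$F_\alpha(t)F_\alpha(-t)=F_{\alpha'}(t)F_{\alpha'}(-t).$$
This means that they have the same even cumulants, or the same law of $X-Y$. By (1), it also means that they give the same law to $V$.

A *polynomial functional* is $T(W_1,\dots,W_d)$, with $T\in\mathscr R_d=\mathbb R[m_1,\dots,m_d]$ for some $d$. Put $m_0=1$. For a polynomial $f(x)=\sum_{k=0}^d f_kx^k$, write $\langle f\rangle=\sum f_km_k$. Let

$$
\varphi(x)=\prod_{i=1}^d(z_i-x)=\sum_{k=0}^d c_kx^k,\qquad K=K(m,z)=\langle\varphi\rangle .
$$

For large positive $z_1,\dots,z_d$, expand

$$
K^{-a}=\sum_{n_1,\dots,n_d\ge0}Q_n(m)\prod_{i=1}^d\frac{(a)_{n_i}}{n_i!}\,z_i^{-a-n_i}. \tag{3}
$$

The $Q_n$ are symmetric in $n$ and have coefficients in $\mathbb Q(a)$. Those with $n_1\ge\dots\ge n_d$ form a basis of $\mathscr R_d$. To see this, write
$$(z_1\cdots z_d)^aK^{-a}=\Big(1+\sum_{k=1}^d(-1)^km_ke_k\Big)^{-a},$$
where the $e_k$ are the elementary symmetric polynomials in the $1/z_i$. The coefficient of a monomial $e^\nu$ is a nonzero multiple of $m^\nu$. Formula (3) only changes the basis from the $e^\nu$ to multiples of the monomial symmetric polynomials.

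Applying (2) to $\varphi$ and to each of its factors gives $\mathrm E_\alpha Q_n=\prod_i s_{n_i}$, where $s_k=\mathrm E_\alpha W_1^k$. Let $LQ_n$ be this product, written as a polynomial in the cumulants, and extend $L$ linearly. Then

$$
\mathrm E_\alpha T=(LT)(\kappa_1(\alpha),\kappa_2(\alpha),\dots).
$$

The map $L$ is injective and defined over $\mathbb Q(a)$. It does not depend on $d$, since $Q_{(n,0)}=Q_n$.

Let $\Lambda$ be the linear bijection from $\mathscr R_d$ to the symmetric polynomials in $w_1,\dots,w_d$ that sends $Q_n$ to the average of $w_1^{n_1}\cdots w_d^{n_d}$ over permutations. For a symmetric polynomial $H$, put $\widehat H=\Lambda^{-1}H(\partial_w)\Lambda$. Applied termwise, $\Lambda$ sends (3) to the symmetrization of $\prod_i(z_i-w_i)^{-a}$. Hence $\widehat H$ is characterized by the termwise identity

$$
\widehat H K^{-a}=H(-\partial_z)K^{-a}. \tag{4}
$$

Write $D_j=\widehat H$ when $H=\sum_iw_i^j$. Since $\partial s_k/\partial\kappa_j=\binom kj s_{k-j}$, we have

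$$
j!\,\frac{\partial}{\partial\kappa_j}LT=L(D_jT). \tag{5}
$$

## 3. The main results

The first proposition provides homometric parameters whose odd cumulants are unrelated. The second says that a polynomial functional outside $\mathbb R[V]$ is sensitive to infinitely many odd cumulants.

**Proposition 3.1.** *Let $\mathbb F$ be a countable subfield of $\mathbb R$. There are pairwise homometric parameters $\alpha_1,\alpha_2,\dots$ on $[-1,1]$, each with a positive continuous density with respect to the arcsine law, such that for all $l\ne l'$ the numbers*

$$
\kappa_j(\alpha_l)\quad(j\ge1),\qquad \kappa_j(\alpha_{l'})\quad(j\text{ odd}) \tag{6}
$$

*are algebraically independent over $\mathbb F$.*

In particular, no nonzero real polynomial vanishes on the cumulants of all parameters. So, by (1), $L(V^n)$ involves only even cumulants.

**Proposition 3.2.** *Let $T$ be a polynomial functional. Suppose that, after fixing real values of $\kappa_1,\dots,\kappa_N$ for some $N\ge0$, none of the polynomials $L(T^n)$, $n\ge1$, involves any of the remaining odd cumulants. Then $T\in\mathbb R[V]$.*

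**Theorem 3.1.** *For every $a>0$ there are absolutely continuous parameters $\alpha_1,\alpha_2,\dots$ on $[-1,1]$, of total mass $a$, with the following properties.*

1. *The law of $X-Y$, and hence that of $V$, is the same under all of them.*
2. *Let $l\ne l'$, and let $S,T$ be polynomial functionals. If the law of $T$ under $\alpha_l$ equals the law of $S$ under $\alpha_{l'}$, then $S$ and $T$ are polynomials in $V$.*

*Proof.* Take the parameters of Proposition 3.1 with $\mathbb F=\mathbb Q$. Property 1 is immediate.

For property 2, let $\mathbb K$ be the field generated by $a$ and the coefficients of $S$ and $T$. Let $Y_N$ consist of the numbers (6) with $j\le N$. The transcendence degree of $\mathbb K(Y_N)$ over $\mathbb Q(Y_N)$ is finite and nonincreasing in $N$, so it is constant from some $N$ on. By additivity of transcendence degrees, the numbers (6) with $j>N$ are then algebraically independent over $\mathbb K(Y_N)$.

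The equality $\mathrm E_{\alpha_l}T^n=\mathrm E_{\alpha_{l'}}S^n$ is a polynomial relation among these numbers, with coefficients in $\mathbb K(Y_N)$. It therefore holds when they are replaced by indeterminates. The indeterminates replacing $\kappa_j(\alpha_l)$, for odd $j>N$, do not occur on the right, so they do not occur on the left. Proposition 3.2 gives $T\in\mathbb R[V]$. The same argument applies to $S$. □

A translation puts these parameters on $[0,\infty)$, the setting of Cifarelli and Melilli (2000).

**Remark 3.1.** No single pair of parameters can do the same for all continuous functionals. Let $M$ and $\widetilde M$ be the distribution functions of $W_1$ under $\alpha_l$ and $\alpha_{l'}$. Their difference is absolutely continuous and vanishes at $\pm1$. Hence $\int f(M-\widetilde M)\,d(M-\widetilde M)=0$ for every continuous $f$. Thus $(M-\widetilde M)(W_1)$ has the same law under both parameters, although it is not a function of $V$. This argument applies to any two distinct nondegenerate parameters.

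To go beyond polynomials, we therefore use all homometric pairs. Let $I$ be an open interval containing $0$, and let $\mathscr P_I$ be the set of probability measures with compact support in $I$. Denote by $p_\varepsilon$ the image of $p$ under $x\mapsto\varepsilon x$. We call a measurable $T:\mathscr P_I\to\mathbb R$ *analytic* if the following two conditions hold.

(i) For each $p\in\mathscr P_I$, the function $\varepsilon\mapsto T(p_\varepsilon)$ is real analytic on a neighborhood of $[0,1]$.

(ii) There are polynomial functionals $R_0,R_1,\dots$ such that, for every $N$,
$$T(p_\varepsilon)=\sum_{n\le N}\varepsilon^nR_n(p)+O(\varepsilon^{N+1})\qquad(\varepsilon\to0),$$
uniformly over probability measures $p$ on $[-1,1]$.

By Taylor's formula, this class contains every functional

$$
\Phi\Big(\int f_1\,dp^{\otimes r},\dots,\int f_s\,dp^{\otimes r}\Big)
$$

with the $f_i$ real analytic on $I^r$ and $\Phi$ real analytic on a neighborhood of the range of its argument. Examples are $\log\int e^x\,dp-\int x\,dp$ and $\iint e^{-(x-y)^2}p(dx)p(dy)$.

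**Proposition 3.3.** *Let $S$ be a polynomial functional, and let $g$ be a nonzero polynomial with $g(0)=0$. If $LS$ and $L(g(V)S)$ involve neither $\kappa_1$ nor $\kappa_3$, then $S\in\mathbb R[V]$.*

**Theorem 3.2.** *Fix $a>0$, and let $T:\mathscr P_I\to\mathbb R$ be analytic. Then $T$ has the same law under every two homometric parameters with compact support in $I$ if and only if it is a Borel function of $V$.*

*Proof.* Sufficiency follows from (1). For necessity, subtract the constant $R_0=T(\delta_0)$. Then $R_n(\delta_0)=0$ for all $n$.

Apply Proposition 3.1 with a field containing $a$ and the coefficients of all the $R_n$. For small $\varepsilon$, the dilations of $\alpha_1$ and $\alpha_2$ by $\varepsilon$ are homometric and supported in $I$. Hence
$$\mathrm E_{\alpha_1}[T(p_\varepsilon)^k]=\mathrm E_{\alpha_2}[T(p_\varepsilon)^k],\qquad k\ge1.$$
By (ii), each coefficient $R$ of each formal power $(\sum\varepsilon^nR_n)^k$ satisfies $\mathrm E_{\alpha_1}R=\mathrm E_{\alpha_2}R$. By algebraic independence, $LR$ involves no odd cumulant.

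We claim that every $R_n$ lies in $\mathbb R[V]$. If they are not all zero, let $R_r$ be the first nonzero one. Each power $R_r^k$ is one of the coefficients above. Proposition 3.2 therefore gives $R_r=g(V)$, with $g\ne0$ and $g(0)=0$.

Now let $n>r$, and assume the claim for smaller indices. The coefficient of $\varepsilon^{r+n}$ in the square is $2g(V)R_n$ plus a polynomial in $V$. So neither $LR_n$ nor $L(g(V)R_n)$ involves an odd cumulant, and Proposition 3.3 completes the induction.

Finally, let $p,p'\in\mathscr P_I$ have equal variances. Applying (ii) after a common rescaling shows that $T(p_\varepsilon)$ and $T(p'_\varepsilon)$ have the same Taylor series at $0$. By (i), $T(p)=T(p')$. So $T$ is a function of $V$. This function is Borel, as one sees by restricting $T$ to a continuous family of two-point laws indexed by their variance. □

**Remark 3.2.** Some regularity is necessary in Theorem 3.2. The diameter of the support of $p$ is not a function of $V$, yet it is almost surely equal to the essential supremum of $X-Y$. We do not settle the case of merely continuous functionals. Nor do we treat the kurtosis by itself, since it is singular at point masses. Its joint law with $V$ determines the law of the fourth central moment, so that joint law is different for each parameter in Theorem 3.1.

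**Example 3.1.** Equality of expectations is much weaker than equality of laws. Let $\mu_k$ be the $k$th central moment of $p$. By translation invariance and homogeneity, $L\mu_4$ is a linear combination of $\kappa_4$ and $\kappa_2^2$. Thus $\mu_4$ has the same expectation under all the parameters of Theorem 3.1, although no two of them give it the same law.

**Example 3.2.** Homometric pairs also arise in the Bayesian bootstrap. Let $\alpha$ put unit mass at each point of $A=\{-25,\dots,25\}\setminus\{u,v\}$, so that $a=49$. By the Hermite–Genocchi formula,

$$
F_\alpha(t)=\frac{48!}{t^{48}}\sum_{x\in A}\frac{e^{tx}}{\prod_{y\in A\setminus\{x\}}(x-y)}
=\frac{C}{t^{48}}(\partial_t-u)(\partial_t-v)\sinh^{50}(t/2),
$$

with $C$ independent of $u,v$. Up to an even factor independent of $u,v$, this equals

$$
49-2(u+v)\tau+(1+2uv/25)\tau^2,\qquad \tau=\tanh(t/2).
$$

Removing $\{0,7\}$ gives $(7-\tau)^2$, and removing $\{-5,5\}$ gives $(7-\tau)(7+\tau)$. The two samples thus have the same bootstrap law of the variance, although only the second is symmetric. Their sums $\sum_{x,y\in A}|x-y|$ differ by $4$, so the bootstrap expectations of Gini's mean difference are different.

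## 4. The proofs of Propositions 3.1–3.3

### 4.1. Proof of Proposition 3.1

Let $\beta$ be the probability measure on $[-1,1]$ with density proportional to $(1-x^2)^{a-1/2}$. It is the law of $W_1$ for the arcsine parameter [Cifarelli and Melilli (2000), Section 2, case 3], which we shall perturb. Let $\|\cdot\|$ be the supremum norm on the complex disc $|x|<2$.

**Step 1.** *There is $\epsilon\in(0,1)$ with the following property. If $h$ is holomorphic on this disc and real on $(-2,2)$, with $\int h\,d\beta=1$ and $\|h-1\|\le\epsilon$, then $h\,d\beta$ is the law of $W_1$ for a parameter with a positive continuous density with respect to the arcsine law.*

The Gegenbauer polynomials are defined by $(1-2ux+u^2)^{-a}=\sum C_n(x)u^n$. They are orthogonal for $\beta$, the degree of $C_n$ is $n$, and $|C_n|\le(2a)_n/n!$ on $[-1,1]$ [Szegő (1975)]. Put

$$
q(u)=\int(1-2ux+u^2)^{-a}h(x)\,\beta(dx)=1+\sum_{n\ge1}q_nu^n .
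$$

In $q_n=\int C_n(h-1)\,d\beta$, orthogonality lets us subtract the Taylor polynomial of $h-1$ of degree $n-1$. Cauchy's estimates then give
$$|q_n|\le\epsilon\,2^{1-n}(2a)_n/n!.$$
So $q$ extends to $|u|<2$. For $\epsilon$ small, depending only on $a$, we have $|q-1|<1$ and $|uq'/q|<a$ on $|u|\le1$.

Write $\log q=\sum_{n\ge1}b_nu^n$, where the $b_n$ are real. Let $\alpha$ be the image under $x=\cos\theta$ of

$$
\frac1\pi\Big(a+\sum_{n\ge1}nb_n\cos n\theta\Big)d\theta,\qquad0<\theta<\pi .
$$

The sum is the real part of $uq'/q$ at $u=e^{i\theta}$. Hence the density is positive and continuous, and the total mass is $a$. Since
$$-\log(1-2u\cos\theta+u^2)=2\sum_{n\ge1}\frac{u^n\cos n\theta}{n},$$
identity (2) gives $\mathrm E_\alpha(1-2uW_1+u^2)^{-a}=q(u)$ for $-1<u<1$. So $\mathrm E_\alpha C_n(W_1)=\int C_nh\,d\beta$ for all $n$, which proves the assertion.

**Step 2.** Let $\mathscr E$ be the space of functions $F(t)=\int e^{tx}h(x)\,\beta(dx)$ with $h$ entire. *If $F\in\mathscr E$ and $F(\lambda)=0$, then $F(t)/(t-\lambda)\in\mathscr E$.*

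Integration by parts gives $F(t)/(t-\lambda)=\int_{-1}^1e^{tx}g(x)\,dx$, where

$$
g(x)=-\int_{-1}^xe^{\lambda(y-x)}h(y)\,\beta(dy)=\int_x^1e^{\lambda(y-x)}h(y)\,\beta(dy).
$$

Substitute $y=-1+s(1+x)$ in the first integral. This shows that $g(x)(1-x^2)^{1/2-a}$ extends holomorphically to $\mathbb C\setminus[1,\infty)$. The second integral similarly gives an extension to $\mathbb C\setminus(-\infty,-1]$. The extensions agree on $(-1,1)$, and hence on their connected common domain. Together they define an entire function.

**Step 3.** Let $\rho_1<\rho_2<\cdots$ be the positive zeros of the Bessel function $J_a$. *There are $r_k\in(0,2^{-k}]$ such that, for all real $x_k,y_k$ with $|x_k|\le r_k$ and $|y_k-\rho_k^{-2}|\le r_k$,*

$$
\prod_{k\ge1}(1+x_kt+y_kt^2)=F_\alpha(t) \tag{7}
$$

*for a parameter $\alpha$ as in Step 1.*

Poisson's integral and the product formula for $J_a$ [Watson (1944)] give
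$$F_0(t):=\int e^{tx}\beta(dx)=\prod_{k\ge1}(1+t^2/\rho_k^2).$$
Let $F_n$ be obtained by replacing the first $n$ factors with those of (7). The rational function $F_n/F_0$ is bounded at infinity, and its only possible poles are simple ones at $\pm i\rho_k$, $k\le n$. Partial fractions and Step 2 give $F_n(t)=\int e^{tx}h_n\,d\beta$. Here $h_n$ is a combination of fixed entire functions, with coefficients that are polynomials in $(x_k,y_k)_{k\le n}$.

By uniqueness of the Laplace transform, $h_n$ is real on the real axis, and $h_n=h_{n-1}$ when $(x_n,y_n)=(0,\rho_n^{-2})$. Also $h_0=1$ and $\int h_n\,d\beta=F_n(0)=1$. By uniform continuity, we can choose $r_1,r_2,\dots$ successively so that $\|h_n-h_{n-1}\|\le\epsilon2^{-n}$ for all allowed values of the variables. Step 1 applies to $\lim h_n$ and gives (7).

**Step 4.** Choose all the $x_k,y_k$ independently and uniformly in their intervals. Let $\sigma_{lk}=\pm1$ according to the $l$th binary digit of $k$. Define $\alpha_l$ by

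$$
F_{\alpha_l}(t)=\prod_{k\ge1}(1+\sigma_{lk}x_kt+y_kt^2).
$$

These parameters are pairwise homometric.

Fix $l\ne l'$ and $n$, and write $\kappa_j,\kappa'_j$ for the two sequences of cumulants. Choose a set $A$ of $n$ indices $k$ with $\sigma_{lk}=\sigma_{l'k}$, and a set $A'$ of $n$ indices with $\sigma_{lk}=-\sigma_{l'k}$. Condition on all the variables except
$$(y_k)_{k\in A},\qquad(x_k)_{k\in A},\qquad(x_k)_{k\in A'}.$$
The three vectors

$$
(\kappa_{2i})_{i\le n},\qquad(\kappa_{2i-1}+\kappa'_{2i-1})_{i\le n},\qquad(\kappa_{2i-1}-\kappa'_{2i-1})_{i\le n}
$$

define a polynomial map of these $3n$ variables.

At $x=0$, the derivatives of $\log(1+xt+yt^2)$ in $x$ and $y$ are $t/(1+yt^2)$ and $t^2/(1+yt^2)$. So, where the free $x_k$ vanish, the Jacobian matrix is block diagonal. Up to nonzero row and column factors, its blocks are Vandermonde matrices in the $-y_k$. The $y_k$ are almost surely distinct, so the image of the map contains an open set.

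The composition of this map with a nonzero polynomial is therefore a nonzero polynomial, and it vanishes with probability zero. There are only countably many pairs $l,l'$ and countably many polynomials over $\mathbb F$. Almost every choice of the $x_k,y_k$ thus has the required property. □

### 4.2. Proof of Proposition 3.2

Assume that $T$ is not constant, and write $T_k=\partial T/\partial m_k$. Choose $d$ so that $T\in\mathscr R_d$ and $T_d\not\equiv0$. We regard $T$ as a polynomial on $\mathbb C^d$.

**Step 1.** *Put $H_j(w)=(w_1\cdots w_d)^{N+1}\sum_iw_i^j$. Then $\widehat H_j(T^n)=0$ for all $n\ge0$ and all odd $j>N$.*

By (5), $L(D_jT^n)$ vanishes when the first $N$ cumulants have their fixed values. Equivalently, it vanishes as a polynomial in $s_{N+1},s_{N+2},\dots$ when $s_1,\dots,s_N$ have the corresponding values. Its terms of degree $d$ in these variables come exactly from the monomials of the symmetric polynomial $\Lambda D_jT^n$ whose $d$ exponents all exceed $N$. So there are no such monomials, and $(\partial_{w_1}\cdots\partial_{w_d})^{N+1}\Lambda D_jT^n=0$.

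**Step 2.** *If $H$ is symmetric and homogeneous of degree $h$, then $\widehat H$ is a differential operator $\sum_{|\nu|\le h}P_\nu(m)\partial_m^\nu$ with polynomial coefficients. With $c=(c_1,\dots,c_d)$,*

$$
\sum_{|\nu|=h}P_\nu(m)c^\nu=(-1)^hH(\nabla_zK)\qquad\text{whenever }K(m,z)=0. \tag{8}
$$

By the chain rule,
$$H(-\partial_z)K^{-a}=\sum_{r\le h}A_r(m,z)K^{-a-r},\qquad A_h=(a)_hH(\nabla_zK).$$
Each $A_r$ is symmetric in $z$ and is a linear combination of products of $r$ derivatives of $K$. Its degree in each $z_i$ is therefore at most $r$.

Since $c_d=\pm1$, the theorem on symmetric polynomials expresses $A_r$ as a form of degree $r$ in $c_0,\dots,c_d$, with coefficients in $\mathscr R_d$. Substitute $c_0=K-\sum_{k\ge1}c_km_k$. Then $A_rK^{-a-r}$ becomes a combination, with coefficients in $\mathscr R_d$, of the functions

$$
c^\nu K^{-a-|\nu|}=\frac{(-\partial_m)^\nu K^{-a}}{(a)_{|\nu|}},\qquad|\nu|\le r .
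$$

By (4), the resulting operator is $\widehat H$. Its terms of order $h$ are obtained by setting $K=0$ in $A_h$, which gives (8).

**Step 3.** For $m$ with $T_d(m)\ne0$, factor the influence function of $T$ and define the numbers $\eta_i$ by

$$
\psi_m(x)=\sum_{k=1}^dT_k(m)(x^k-m_k)=T_d(m)\prod_{i=1}^d(x-z_i),\qquad
\eta_i=\Big\langle\frac{\psi_m(x)}{x-z_i}\Big\rangle .
$$

We claim that

$$
(\eta_1\cdots\eta_d)^{N+1}\sum_{i=1}^d\eta_i^j=0\qquad\text{for all odd }j>N. \tag{9}
$$

Let $h=\deg H_j$. By Step 1, $\widehat H_j$ annihilates the polynomial $(T-T(m))^h$. Evaluating at $m$ gives $\sum_{|\nu|=h}P_\nu(m)(\nabla T(m))^\nu=0$.

Since $\langle\psi_m\rangle=0$, we have $K(m,z)=0$. Moreover $c$ is a nonzero multiple of $\nabla T(m)$, and $\nabla_zK$ is a nonzero multiple of $\eta$. So (8) yields (9).

**Step 4.** *The zeros of $\psi_m$ are simple for $m$ in some nonempty open set.*

Otherwise, on an open subset of $\{T_d\ne0\}$ where their multiplicities are constant, there is a multiple zero $\zeta(m)$ depending holomorphically on $m$. Differentiate $\psi_m(\zeta(m))=0$ with respect to $m_l$. Since $\psi_m'(\zeta)=0$, we get
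$$\sum_kT_{kl}(m)(\zeta^k-m_k)=T_l(m).$$
Along a local solution of $\dot m_k=\zeta(m)^k-m_k$, it follows that $\nabla T(m(t))=e^t\nabla T(m(0))$.

Thus $\psi'_{m(t)}=e^t\psi'_{m(0)}$, and the zero $\zeta(m(t))$ of this polynomial is constant. With $m^*=(\zeta,\dots,\zeta^d)$ and $s=e^{-t}$, we obtain
$$T_d\big(m^*+s(m(0)-m^*)\big)=T_d(m(0))/s$$
for $s$ near $1$. This is impossible, because the left side is a polynomial in $s$.

**Step 5.** Fix a connected open set $\Omega\subset\{T_d\ne0\}$ on which the $z_i$ are distinct and holomorphic. Put
$$\mathscr V=\Big\{v\in\mathbb C^d:\ \sum_iv_i\eta_i\equiv0\text{ on }\Omega\Big\}.$$
*There are no $m\in\Omega$, $v\in\mathscr V$ and $i\ne l$ such that $\eta_i(m)\ne\eta_l(m)$ and coordinates $i,l$ are the only pair of equal coordinates of $z(m)+v$.*

Divide $x^k$ by $\psi_m$, apply Lagrange interpolation to the remainder, and use $\langle\psi_m\rangle=0$. This gives

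$$
T_d(m)\,m_k=M_k(z,\eta):=\sum_{i=1}^d\frac{\eta_iz_i^k}{\prod_{r\ne i}(z_i-z_r)},\qquad0\le k\le d. \tag{10}
$$

The map $m\mapsto(z,\eta)$ therefore has the holomorphic left inverse $(M_k/M_0)_{1\le k\le d}$. Its image $\mathscr L$ is a $d$-dimensional complex submanifold of $\mathbb C^{2d}$, on which

$$
T_d(M_1/M_0,\dots,M_d/M_0)=M_0. \tag{11}
$$

Differentiating $\langle\psi_m\rangle=0$, using the factored form of $\psi_m$, gives

$$
dT=\sum_i\eta_i\,dz_i. \tag{12}
$$

Hence the symplectic form $\omega=\sum d\eta_i\wedge dz_i$ vanishes on $\mathscr L$. Each tangent space of $\mathscr L$ has dimension $d$, so it equals its own $\omega$-orthogonal complement.

For $v\in\mathscr V$, the form $\sum v_i\,d\eta_i$ vanishes on $\mathscr L$. The constant vector $(v,0)$ is thus everywhere tangent to $\mathscr L$. Consequently, for fixed $(z,\eta)\in\mathscr L$, identity (11) holds at $(z+v,\eta)$ for all small $v\in\mathscr V$. Both sides are rational in $v$, so it holds for all $v\in\mathscr V$ at which they are defined.

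Suppose now that coordinates $i,l$ of $z+v^0$ equal $\zeta$, that no other pair coincides, and that $\eta_i\ne\eta_l$. Let $v\to v^0$ in $\mathscr V$ through points at which all coordinates of $z+v$ are distinct. By the definition of $M_k$,

$$
(z_i+v_i-z_l-v_l)\,M_k(z+v,\eta)\longrightarrow\frac{(\eta_i-\eta_l)\zeta^k}{\prod_{r\ne i,l}(\zeta-z_r-v_r^0)} .
$$

So $M_0\to\infty$, whereas $M_k/M_0\to\zeta^k$. This contradicts (11), since $T_d$ is a polynomial.

**Step 6.** Suppose that $\eta_i\equiv0$ for some $i$. Then $\mathscr V$ contains the $i$th coordinate vector. At any point of $\Omega$, some $\eta_l$ is nonzero, by (10) with $k=0$. Moving $z_i$ onto $z_l$ contradicts Step 5. We may therefore shrink $\Omega$ so that no $\eta_i$ vanishes.

By (9), $\sum\eta_i^j=0$ for all odd $j>N$. Group the terms by the value of $\eta_i^2$. A Vandermonde determinant then shows that each value occurs among the $\eta_i$ as often as its negative. Thus $d$ is even, and at each point the $\eta_i$ split into opposite pairs.

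Finitely many proper analytic subsets cannot cover $\Omega$, so one pairing is valid throughout. Relabel so that

$$
\eta_{2l-1}=-\eta_{2l}=:\lambda_l,\qquad \Delta_l:=z_{2l-1}-z_{2l}.
$$

All the $\lambda_l$ and $\Delta_l$ are nonzero, and (12) becomes $dT=\sum\lambda_l\,d\Delta_l$. The space $\mathscr V$ allows us to translate each pair of zeros independently.

Let $l\ne l'$. Suppose that $\Delta_l\ne\Delta_{l'}$ and $\lambda_l\ne\lambda_{l'}$ at some point. Translate pair $l'$ until $z_{2l'-1}$ meets $z_{2l-1}$, and move any other pairs far apart. This produces exactly one coincidence and contradicts Step 5. Hence $\Delta_l=\Delta_{l'}$ or $\lambda_l=\lambda_{l'}$ at every point.

Exchanging the two labels within pair $l'$ shows also that $\Delta_l=-\Delta_{l'}$ or $\lambda_l=-\lambda_{l'}$. It follows that

$$
(\Delta_{l'},\lambda_{l'})=\pm(\Delta_l,-\lambda_l),
$$

and the sign is constant by continuity. If $d\ge6$, the three nonzero numbers $\Delta_l\lambda_l$, $l=1,2,3$, are pairwise opposite, which is impossible. If $d=4$, then $dT=0$, which is also impossible.

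Therefore $d=2$, and
$$0=\eta_1+\eta_2=\langle\psi_m'\rangle=T_1+2m_1T_2.$$
In the coordinates $(m_1,\,m_2-m_1^2)$, this says that $T$ does not depend on the first variable. So $T\in\mathbb R[V]$. □

### 4.3. Proof of Proposition 3.3

Take $d\ge3$ with $S\in\mathscr R_d$. By (5),
$$D_1S=D_3S=D_3(g(V)S)=0.$$
By (4), $D_1=\sum km_{k-1}\partial/\partial m_k$, which generates translations. So $S$ is a polynomial in the central moments $\mu_2=V,\mu_3,\dots,\mu_d$. We compute the lowest-degree part of $D_3$ in these variables, each of which is given degree one.

**Step 1.** For a function $U(m)$, put
$$\widetilde U(\gamma_0,\dots,\gamma_d)=\gamma_0^{-a}U(\gamma_1/\gamma_0,\dots,\gamma_d/\gamma_0).$$
Subscripts on $\widetilde U$ denote partial derivatives, taken to be zero if an index exceeds $d$. At $\gamma=(1,m)$, define

$$
G(x_1,x_2,x_3)=\sum_{k,l,r=0}^d\widetilde U_{klr}\,x_1^kx_2^lx_3^r,\qquad
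B=\sum_{i=1}^3\frac{\partial G/\partial x_i}{\prod_{l\ne i}(x_i-x_l)} .
$$

Over a common denominator, the numerator of $B$ is antisymmetric. So $B$ is a symmetric polynomial, of degree less than $d$ in each variable. *We claim that $D_3U$ is obtained by applying $\langle\cdot\rangle$ to $B$ in each of its three variables.*

This prescription is a differential operator acting on $U$. By (4), it suffices to check it on $U=K^{-a}$. In that case $G=-(a)_3K^{-a-3}\varphi(x_1)\varphi(x_2)\varphi(x_3)$. Then $B/G$ is the second divided difference of $\varphi'/\varphi$, namely $-\sum_{i=1}^d\prod_{l=1}^3(z_i-x_l)^{-1}$. Since $K$ is affine in each $z_i$, the prescription gives

$$
(a)_3K^{-a-3}\sum_i(\partial_{z_i}K)^3=\sum_i(-\partial_{z_i})^3K^{-a},
$$

as required.

**Step 2.** Let $U$ be a form of degree $n\ge1$ in $\mu_2,\dots,\mu_d$. Write $U_k=\partial_kU$ for its derivative in $\mu_k$, and put $Z=\sum_{k\ge3}(k-2)\mu_{k-1}\partial_k$. *At $m_1=0$, modulo terms of degree at least $n$,*

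$$
D_3U\equiv3(a+n-1)\big[(a+n-1)U_3-ZU_2\big]. \tag{13}
$$

Put $b=a+n$ and $J=\sum_{k\ge3}k\gamma_{k-1}\partial_k$. Translation invariance reads $\gamma_0\widetilde U_1+2\gamma_1\widetilde U_2+J\widetilde U=0$. Differentiate this twice in $\gamma_1$. On $\gamma_1=0$, with $U=U(\gamma_2,\dots,\gamma_d)$, we obtain

$$
\begin{aligned}
\widetilde U&=\gamma_0^{-b}U,\qquad \widetilde U_1=-\gamma_0^{-b-1}JU,\\
\widetilde U_{11}&=-2\gamma_0^{-b-1}U_2+\gamma_0^{-b-2}J^2U,\\
\widetilde U_{111}&=\gamma_0^{-b-2}(4\partial_2JU+2JU_2)-\gamma_0^{-b-3}J^3U .
\end{aligned}\tag{14}
$$

The operator $J$ preserves degree. So, at $\gamma=(1,0,\mu_2,\dots,\mu_d)$, every third derivative of $\widetilde U$ has only terms of degree at least $n-3$. This bound improves to $n-2$ if one of its indices is $0$ or $1$.

At this point $\langle1\rangle=1$, $\langle x\rangle=0$, and $\langle x^k\rangle=\mu_k$ for $k\ge2$. Monomials of $B$ containing all three variables therefore contribute only terms of degree at least $n$. The same is true of those containing exactly two variables, since $B(x_1,x_2,0)$ involves only derivatives with an index $0$ or $1$. Hence

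$$
D_3U\equiv B_0+3\sum_{k\ge2}\mu_kB_k,\qquad\text{where }B(x,0,0)=\sum_kB_kx^k .
$$

Letting $x_2,x_3\to0$ in the definition of $B$ gives
$$B(x,0,0)=\frac{G_{x_1}-G_{x_2}}{x^2}-\frac{G_{x_2x_2}-G_{x_2x_3}}{x},$$
with the derivatives evaluated at $(x,0,0)$. Thus

$$
B_k=(k+3)\widetilde U_{k+3,0,0}-\widetilde U_{k+2,1,0}-2\widetilde U_{k+1,2,0}+\widetilde U_{k+1,1,1}.
$$

Using (14) and $\partial_2J=J\partial_2+3\partial_3$, we find

$$
\begin{aligned}
B_0&\equiv3b(b+1)U_3+(1-3b)\partial_2JU+2JU_2\\
&=3(b-1)^2U_3-3(b-1)JU_2,\\
\mu_kB_k&\equiv2(b-1)\mu_k\,\partial_{k+1}U_2\qquad(k\ge2).
\end{aligned}
$$

Substitution gives (13).

**Step 3.** Polynomials in $V$ are annihilated by $D_3$. We may therefore remove from $S$ its constant term and all pure powers of $\mu_2$. Suppose that the remainder is nonzero, and let $U$ be its lowest homogeneous part, of degree $n\ge1$.

The lowest part of $g(V)S$ is a nonzero multiple of $\mu_2^sU$ for some $s\ge1$. Applying (13) to these two lowest parts gives

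$$
(a+n-1)U_3=ZU_2,\qquad(a+n+s-1)\mu_2U_3=\mu_2ZU_2+sZU .
$$

Hence $ZU=\mu_2U_3$. Differentiate this in $\mu_2$ and use $\partial_2Z=Z\partial_2+\partial_3$. The result is $ZU_2=\mu_2\partial_2U_3$, so

$$
\mu_2\partial_2U_3=(a+n-1)U_3 .
$$

Every exponent of $\mu_2$ in $U_3$ is at most $n-1$. Since $a>0$, this forces $U_3=0$, and then $ZU=0$.

The relations $\partial_kZ-Z\partial_k=(k-1)\partial_{k+1}$ now give successively $U_4=\dots=U_d=0$. Thus $U$ is a multiple of $\mu_2^n$, although all such terms were removed. This contradiction proves that $S\in\mathbb R[V]$. □
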